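\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof that Neural Networks Learn Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Malach showed that gradient descent on a depth-two network learns
sparse parities under a family of distributions on which linear methods fail.
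Their analysis follows the first gradient step through a chain of
approximations. In this paper we observe that, for a large set of neurons, this
step can be computed \emph{exactly}, and that the parity is exactly a weighted
average of the resulting features. This gives a short and elementary proof of
their theorem, with the same network, width and step sizes, with both layers
trained, and with a slightly better bound. We also correct a sign error in the
initialization. The original proof assumes that the initial network is zero.
With the signs as printed it is not, and we show that the statement then fails.
\end{abstract}

\section{Introduction}

Many guarantees for neural networks work by comparing the network to a linear
predictor over features that are fixed in advance. Such guarantees cannot show
any benefit in learning the features. One of the basic results that does show a
benefit is due to Daniely and Malach \cite{DM}. They consider parities of $k$
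out of $n$ bits, under a mixture of the uniform distribution and a distribution
in which the $k$ relevant bits agree. On this family a linear method needs
dimension or norm exponential in $k$, while gradient descent succeeds with a
network of polynomial size.

The idea behind the positive result is simple: the first gradient step finds the
relevant bits, and the later steps fit the output layer. Its proof is much
longer than this suggests, and takes eleven lemmas. It bounds the gradient on
the irrelevant bits by Fourier analysis and estimates the gradient on the
relevant bits by the Littlewood--Offord inequality. It then sorts the neurons
into groups that approximate prescribed features, carrying the errors from each
stage to the next.

Are these estimates needed? In this work we show that they are not. Suppose that
the initial weights of a neuron on the relevant bits sum to zero, as in
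\cite{DM}, and also that \emph{two of them are zero}. The extra condition costs
only a constant factor in probability, and it makes the uniform half of the
mixture contribute nothing to the gradient. After one step, such a neuron is
exactly a ReLU of the sum of the relevant bits, with a uniformly random slope.
Integration by parts writes the parity as an average over this slope, and one
application of Hoeffding's inequality gives a separator of small norm. The
standard analysis of gradient descent completes the proof.

\subsection{Related Work}

The closest work is \cite{DM}. We keep its division into two phases, its
zero-sum condition, its symmetry bound on the output weights after one step, and
its treatment of the second phase as online convex optimization. For the latter
we use the telescoping argument of Zinkevich \cite{Z}. The lower bound for
linear methods already has a short proof, due to Malach and Shalev-Shwartz
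\cite{MS}, which we reproduce for completeness. Sampling from an integral
representation goes back at least to Barron \cite{B}. The work of \cite{DLS}
obtains such representations by integration by parts, for ReLU features with a
random bias. Our Lemma~\ref{lem:integral} is a version for a fixed bias and a
random slope. The recent distribution-free separation of \cite{Bar}, for a
different class and algorithm, also weights a set of useful neurons so that
their expectation is close to the target.

Several later works prove related positive results. The works of
\cite{SWL22,SWL23} handle more general distributions with a different
initialization, again by showing that gradients are approximately aligned with
useful directions. The work of \cite{MKAS} learns parities of biased bits in one
step, using a model built for that purpose. The works of \cite{CM,ACL} compute
the first gradient on biased product distributions, as part of a curriculum.

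Our result differs from these in two ways. First, it concerns the network and
training schedule of \cite{DM}, and recovers the quantitative bound stated
there. Second, it replaces the approximate analysis of the first step by two
identities, Lemmas~\ref{lem:good} and~\ref{lem:integral}, so that sampling is
the only source of error in the separator.

\section{Problem Setting}\label{sec:setting}

Inputs lie in $\cx=\{\pm1/\sqrt n\}^n$, so they have unit norm, and labels lie
in $\{\pm1\}$. Write $(a)_+=\max\{a,0\}$. We use the hinge loss
$\ell(y,\hat y)=(1-y\hat y)_+$ and put $L_\cd(g)=\E_{(\x,y)\sim\cd}\,\ell(y,g(\x))$.
All constants in $O(\cdot)$ are universal.

\paragraph{The Class $\cf$.}
Let $3\le k\le n$ with $k$ odd. For $A\subseteq[n]$ of size $k$, put
$f_A(\x)=\sign(\prod_{j\in A}x_j)$. Under $\cd_A^{(1)}$ all bits are independent
and uniform. Under $\cd_A^{(2)}$ the bits in $A$ share one uniform sign, and the
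other bits are independent and uniform. In both cases $y=f_A(\x)$. The family
$\cf$ consists of the mixtures $\cd_A=\frac12\cd_A^{(1)}+\frac12\cd_A^{(2)}$.

\paragraph{The training algorithm.}
With $\sigma(s)=\min\{(s)_+,6\}$, the network after $t$ steps is
\[
g^{(t)}(\x)=\sum_{i=1}^{2q}u_i^{(t)}h_i^{(t)}(\x),\qquad
h_i^{(t)}=\sigma(s_i^{(t)}),\qquad
s_i^{(t)}(\x)=\inner{\bw_i^{(t)},\x}+b_i^{(t)}.
\]
Step $t$ is a gradient step of size $\eta_t$ on
$L_{\cd_A}(g)+\lambda_t(\norm{\bu}^2+\sum_i\norm{\bw_i}^2)$. Writing
$e^{(t)}=-\partial_{\hat y}\ell(y,g^{(t)}(\x))\in[-1,1]$, this is
\begin{equation}\label{eq:update}
\begin{aligned}
u_i^{(t)}&=(1-2\eta_t\lambda_t)\,u_i^{(t-1)}
  +\eta_t\,\E\big[e^{(t-1)}h_i^{(t-1)}\big],\\
\bw_i^{(t)}&=(1-2\eta_t\lambda_t)\,\bw_i^{(t-1)}
  +\eta_t u_i^{(t-1)}\,\E\big[e^{(t-1)}\sigma'(s_i^{(t-1)})\,\x\big],\\
b_i^{(t)}&=b_i^{(t-1)}
  +\eta_t u_i^{(t-1)}\,\E\big[e^{(t-1)}\sigma'(s_i^{(t-1)})\big].
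\end{aligned}
\end{equation}
At a kink, the derivative may be any fixed value between the one-sided
derivatives. The algorithm displayed in \cite{DM} leaves the biases fixed, while
its analysis updates them. Our proof applies to both versions.

Let $b=\frac1{8k}$. For $i\in[q]$, draw $\bw_i^{(0)}$ uniformly from
$\{-1,0,1\}^n$ and $u_i^{(0)}$ uniformly from $[-\frac nk,\frac nk]$, all
independently, and set $b_i^{(0)}=b$. The other $q$ neurons cancel these:
\begin{equation}\label{eq:init}
\bw_{q+i}^{(0)}=\bw_i^{(0)},\qquad b_{q+i}^{(0)}=b,\qquad
u_{q+i}^{(0)}=-u_i^{(0)},\qquad\text{so that } g^{(0)}\equiv0 .
\end{equation}

\paragraph{A correction.}
The initialization printed in \cite{DM} has $\bw_{q+i}^{(0)}=-\bw_i^{(0)}$ and
$b_{q+i}^{(0)}=-b$. The proof there asserts and relies on $g^{(0)}\equiv0$, which
these signs do not give. A correction is unavoidable:
Appendix~\ref{app:signs} shows that the learning guarantee is false with the
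printed signs. The choice of correction does not matter, since all we use about
the neurons $i>q$ is that there are $O(q)$ of them, that $|w_{i,j}^{(0)}|\le1$
and $|u_i^{(0)}|\le n/k$, and that $g^{(0)}\equiv0$. For instance, one may keep
all $2q$ printed neurons and add a cancelling copy of each, as in \cite{SWL23}.

\section{Main Result}

The separation has two halves. The first says that a linear predictor with small
loss on all of $\cf$ must have exponential dimension or exponential norm.

\begin{theorem}[\cite{DM,MS}]\label{thm:linear}
Let $k\le n/16$, $\Psi:\cx\to[-1,1]^N$ and $B>0$. There is $\cd_A\in\cf$ such
that every $g(\x)=\inner{\Psi(\x),\bw}$ with $\norm{\bw}\le B$ satisfies
\[
L_{\cd_A}(g)\ge\frac12-\frac{\sqrt N B}{2\cdot4^k}.
\]
\end{theorem}

The second half, which is the subject of this paper, says that gradient descent
learns every member of $\cf$.

\begin{theorem}\label{thm:main}
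There is a universal constant $C\ge1$ for which the following holds. Let
$\cd_A\in\cf$, $\delta\in(0,1)$, $T\ge1$ and $q\ge Ck^7\log\frac k\delta$. Take
$\eta_1=1$ and $\lambda_1=\frac12$, and for $t>1$ take
$\eta_t=\frac{k^2}{T\sqrt q}$ and $0\le\lambda_t\le\frac kn$. With probability at
least $1-\delta$ over the initialization, some $t\in[T]$ satisfies
\[
\Prob\big[\sign g^{(t)}(\x)\ne f_A(\x)\big]\le L_{\cd_A}(g^{(t)})
\le O\left(\frac{k^7}{\sqrt q}+\frac{qk}{\sqrt n}+\frac{k^2\sqrt q}{T}\right).
\]
\end{theorem}

Theorem~2 of \cite{DM} has $k^{10}/q+k^8/\sqrt q$ in place of $k^7/\sqrt q$, and
assumes in addition that $n\ge\Omega(1)$ and $7\le k\le O(n^{1/10})$. So, with
the initialization corrected, it follows from Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:linear}}

\begin{proof}
We follow \cite{MS}. Let $\mathbf c_A=\E[f_A(\x)\Psi(\x)]$ for uniform $\x$. The
parities are orthonormal, so $\sum_A\norm{\mathbf c_A}^2\le N$. There are
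$\binom nk\ge(n/k)^k\ge16^k$ sets of size $k$, so one of them has
$\norm{\mathbf c_A}\le\sqrt N/4^k$. Using $\ell(y,\hat y)\ge1-y\hat y$ on
$\cd_A^{(1)}$ and $\ell\ge0$ on $\cd_A^{(2)}$ gives
$L_{\cd_A}(g)\ge\frac12(1-\inner{\mathbf c_A,\bw})\ge\frac12(1-\sqrt NB/4^k)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The label is a function of the sum of the relevant bits:
\[
f_A(\x)=(-1)^{(k-z(\x))/2},\qquad\text{where}\quad
z(\x)=\sqrt n\sum_{j\in A}x_j\in Z:=\{-k,-k+2,\dots,k\}.
\]
The argument has two parts.

\textbf{First gradient step.} One step turns many neurons into features
$b(1+\tau z)_+$ with a uniformly random slope $\tau$. The parity is a weighted
average of these features, so some small output vector $\bu^*$ separates the
data.

\textbf{Convergence of gradient descent.} The later steps have total size at
most $k^2/\sqrt q$. Hence the features barely move, $\bu^*$ keeps a small loss,
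and the output layer competes with $\bu^*$.

\subsection{First Gradient Step}

Since $g^{(0)}\equiv0$, we have $e^{(0)}=y$. Since also $\eta_1=1$ and
$\lambda_1=\frac12$, the first step of \eqref{eq:update} is
\begin{equation}\label{eq:first}
u_i^{(1)}=\E[y\,h_i^{(0)}],\qquad
\bw_i^{(1)}=u_i^{(0)}\E[y\,\sigma'(s_i^{(0)})\,\x],\qquad
b_i^{(1)}=b+u_i^{(0)}\E[y\,\sigma'(s_i^{(0)})].
\end{equation}
Call a neuron $i\in[q]$ \emph{good} if the weights $(w_{i,j}^{(0)})_{j\in A}$ sum
to zero and at least two of them are zero. Good neurons are common, and for them
\eqref{eq:first} has a closed form:

\begin{lemma}\label{lem:good}
A neuron is good with probability $p\ge\frac1{200\sqrt k}$. If neuron $i$ is
good, then for all $\x\in\cx$,
\[
h_i^{(1)}(\x)=b\,\big(1+\tau_i z(\x)\big)_+,\qquad
\tau_i=4\alpha_i\cdot\frac kn u_i^{(0)},
\]
where $\alpha_i\in[\frac38,1]$ depends only on $\bw_i^{(0)}$.
\end{lemma}

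\begin{proof}
Let $i$ be good, and write $\bw=\bw_i^{(0)}$ and $s=s_i^{(0)}$. We compute
$\E[y\sigma'(s)x_j]$ for $0\le j\le n$, where $x_0=1$ accounts for the bias.

Under $\cd_A^{(1)}$ it is zero. Indeed, there is $m\in A\setminus\{j\}$ with
$w_m=0$, and flipping $x_m$ negates $y$ without changing $\sigma'(s)x_j$.

Under $\cd_A^{(2)}$ we have $x_j=y/\sqrt n$ for all $j\in A$, as $k$ is odd. The
weights on $A$ therefore cancel, and $s=S+b$ with
$S=\sum_{j\in[n]\setminus A}w_jx_j$. The label is a uniform sign independent of
the bits outside $A$. So the expectation is zero for $j\notin A$, and is
$\alpha_i/\sqrt n$ for $j\in A$, where $\alpha_i=\E\,\sigma'(S+b)\le1$. As $S$ is
symmetric with variance at most $1$, we have
$\alpha_i\ge\Prob[0\le S\le5]\ge\frac12-\frac1{25}\ge\frac38$.

Averaging the two halves in \eqref{eq:first} gives
$s_i^{(1)}=b+\frac{\alpha_iu_i^{(0)}}{2n}z=b(1+\tau_iz)$. This is at most
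$b(1+4k)<6$, so $\sigma$ acts on it as $(\cdot)_+$.

To bound $p$, split $A$ into three single coordinates and two blocks of size
$\frac{k-3}2$. The neuron is good if the three single weights vanish and the
block sums $V,V'$ cancel. These sums are independent, identically distributed
and symmetric, with variance at most $k/3$. So $V$ has mass at least $\frac23$ on
the at most $3\sqrt k$ integers in $[-\sqrt k,\sqrt k]$. By Cauchy--Schwarz,
\[
p\ge\frac1{27}\sum_m\Prob[V=m]^2\ge\frac1{27}\cdot\frac{(2/3)^2}{3\sqrt k}
\ge\frac1{200\sqrt k}.\qedhere
\]
\end{proof}

Given a good $\bw_i^{(0)}$, the slope $\tau_i$ is uniform on
$[-4\alpha_i,4\alpha_i]\supseteq[-\frac32,\frac32]$. These slopes are enough to
express the parity:

\begin{lemma}\label{lem:integral}
There is a continuous function $\varphi$, supported in $[-\frac32,\frac32]$, such
that $|\varphi(\tau)|(1+k|\tau|)=O(k^3)$ for all $\tau$, and
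\[
\int\varphi(\tau)\,(1+\tau z)_+\,d\tau=(-1)^{(k-z)/2}\qquad\text{for all }z\in Z.
\]
\end{lemma}

\begin{proof}
Let $\beta(\theta)=(1-9\theta^2)_+^3$, a $C^2$ bump supported in
$[-\frac13,\frac13]$ with $\beta(0)=1$. Define
\[
F(\theta)=\sum_{r\in Z}(-1)^{(k-r)/2}\beta(\theta-r),\qquad
G(\tau)=|\tau|\,F(-1/\tau),\qquad G(0)=0.
\]
The bumps are disjoint and centered at odd integers. So $|F''|=O(1)$, and $G$ is
a $C^2$ function that vanishes unless $\frac1{k+1}\le|\tau|\le\frac32$. Hence
$\varphi(\tau):=G''(\tau)=|\tau|^{-3}F''(-1/\tau)$ has the stated support and
size. Integrating by parts over the half-line $\{\tau:1+\tau z\ge0\}$, whose
endpoint is $-1/z$, gives
\[
\int G''(\tau)(1+\tau z)_+\,d\tau=-z\int_{1+\tau z\ge0}G'(\tau)\,d\tau
=|z|\,G(-1/z)=F(z).\qedhere
\]
\end{proof}

The good neurons sample this integral, and so they give a separator:

\begin{lemma}\label{lem:separator}
With probability at least $1-\delta$, there is $\bu^*\in\reals^{2q}$ with
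$\norm{\bu^*}_\infty=O(k^{4.5}/q)$ such that
$f_A(\x)\sum_iu_i^*h_i^{(1)}(\x)\ge1$ for all $\x\in\cx$.
\end{lemma}

\begin{proof}
Let $v_i=16\alpha_i\varphi(\tau_i)/(pb)$ for good $i$, let $v_i=0$ for all other
$i\in[2q]$, and set $u_i^*=v_i/q$. Then $|v_i|=O(k^{4.5})$. Fix $\x$, and for
$i\in[q]$ put $X_i=f_A(\x)\,v_i\,h_i^{(1)}(\x)$. By Lemmas~\ref{lem:good}
and~\ref{lem:integral}, these variables are i.i.d., depend on $\x$ only through
$z=z(\x)$, and satisfy $|X_i|\le M=O(k^{3.5})$. Given a good $\bw_i^{(0)}$, the
mean of $X_i$ is
\[
f_A(\x)\int_{-4\alpha_i}^{4\alpha_i}
\frac{16\alpha_i\varphi(\tau)}{pb}\cdot b\,(1+\tau z)_+\,\frac{d\tau}{8\alpha_i}
=\frac2p .
\]
So $\E X_i=2$, and Hoeffding's inequality gives
$\Prob[\frac1q\sum_iX_i<1]\le e^{-q/(2M^2)}$. This is at most
$\frac\delta{k+1}$ if $C$ is large enough. A union bound over the $k+1$ values
of $z$ finishes the proof.
\end{proof}

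\subsection{Convergence of Gradient Descent}

Write $\eta=\frac{k^2}{T\sqrt q}$ and $\rho=\eta T=\frac{k^2}{\sqrt q}$. Since
$q\ge k^7$, we have $\rho\le\frac12$. For the analysis only, add a step $T+1$
with $\eta_{T+1}=\eta$ and $\lambda_{T+1}=0$. We first check that the network
moves slowly:

\begin{lemma}\label{lem:drift}
Each of the steps $2,\dots,T+1$ changes every $u_i$ by at most $24\eta$, and
every $h_i(\x)$ by at most $30\eta$.
\end{lemma}

\begin{proof}
We read the bounds off \eqref{eq:update}. After the first step, $|u_i|\le6$ and
$\norm{\bw_i}\le n/k$. In the later steps $1-2\eta\lambda_t\in[0,1]$, so
throughout $|u_i|\le6+6\rho\le9$, and then $\norm{\bw_i}\le n/k+9\rho$. As
$\lambda_t\le k/n\le1$, we get $\lambda_t|u_i|\le9$ and
$\lambda_t\norm{\bw_i}\le6$. So one step moves $u_i$ by at most $(18+6)\eta$,
moves $\bw_i$ by at most $(12+9)\eta$, and moves $b_i$ by at most $9\eta$.
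Finally, $\norm{\x}=1$ and $\sigma$ is $1$-Lipschitz.
\end{proof}

It remains to compare the output layer with $\bu^*$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bar\x$ be $\x$ with the bits in $A$ negated. It has the same distribution
as $\x$ and the opposite label. So by \eqref{eq:first}, for all $i\in[2q]$,
\begin{equation}\label{eq:small}
|u_i^{(1)}|=\tfrac12\Big|\E\big[y\,\big(h_i^{(0)}(\x)-h_i^{(0)}(\bar\x)\big)\big]\Big|
\le\frac k{\sqrt n}.
\end{equation}
In particular $L_{\cd_A}(g^{(1)})\le1+12qk/\sqrt n$, which gives the bound on the
loss when $qk\ge\sqrt n$. Assume from now on that $qk<\sqrt n$.

Take $\bu^*$ from Lemma~\ref{lem:separator}, so that
$\norm{\bu^*}_1=O(k^{4.5})$ and $\norm{\bu^*}^2=O(k^9/q)$. For $t\in[T]$ define
the convex function
\[
J_t(\bu)=L_{\cd_A}\Big(\sum_iu_ih_i^{(t)}\Big)+\lambda_{t+1}\norm{\bu}^2 .
\]
On the features $h_i^{(1)}$ the vector $\bu^*$ has zero hinge loss. By
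Lemma~\ref{lem:drift} each feature then moves by at most $30\rho$, so
\[
J_t(\bu^*)\le30\rho\norm{\bu^*}_1+\norm{\bu^*}^2
=O\big(k^{6.5}/\sqrt q+k^9/q\big)=O\big(k^7/\sqrt q\big).
\]
The vector $(\bu^{(t)}-\bu^{(t+1)})/\eta$ is a subgradient of $J_t$ at
$\bu^{(t)}$. Therefore
\begin{align*}
2\eta\big(J_t(\bu^{(t)})-J_t(\bu^*)\big)
&\le2\inner{\bu^{(t)}-\bu^{(t+1)},\,\bu^{(t)}-\bu^*}\\
&=\norm{\bu^{(t)}-\bu^*}^2-\norm{\bu^{(t+1)}-\bu^*}^2
+\norm{\bu^{(t)}-\bu^{(t+1)}}^2 ,
\end{align*}
and the last term is $O(q\eta^2)$ by Lemma~\ref{lem:drift}. Sum over $t\in[T]$
and divide by $2\rho$. Using $L_{\cd_A}(g^{(t)})\le J_t(\bu^{(t)})$ and
\eqref{eq:small}, we get
\begin{align*}
\frac1T\sum_{t=1}^TL_{\cd_A}(g^{(t)})
&\le O\left(\frac{k^7}{\sqrt q}\right)
+\frac{\norm{\bu^{(1)}}^2+\norm{\bu^*}^2}{\rho}+O(q\eta)\\
&=O\left(\frac{k^7}{\sqrt q}+\frac{q^{3/2}}n+\frac{k^2\sqrt q}T\right).
\end{align*}
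Here $q^{3/2}/n\le(qk/\sqrt n)^2\le qk/\sqrt n$, and some $t$ has loss at most
the average. The first inequality of the theorem holds because every
misclassified point has hinge loss at least $1$.
\end{proof}

\section{Discussion and Future Work}

The proof gives each half of the mixture a single role. The uniform half defeats
linear methods, and is invisible to a good neuron in the first step. The
correlated half hands that neuron a multiple of the indicator vector of $A$.
Neither fact is asymptotic, so Lemma~\ref{lem:separator} holds for every
$n\ge k$. A large dimension is needed only to make the output weights in
\eqref{eq:small} small.

This leaves two questions. The first is whether the term in
Theorem~\ref{thm:main} that depends on $n$ can be removed. The second concerns
the initialization. The cancellation in Lemma~\ref{lem:good} uses the atom at
zero of the initial weights, and it would be interesting to have an equally
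short argument for Gaussian weights.

\appendix

\section{Additional Details on the Initialization}\label{app:signs}

This appendix justifies the correction made in Section~\ref{sec:setting}. It is
not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
Let $k=7$ and $A=[7]$. Replace \eqref{eq:init} by
$\bw_{q+i}^{(0)}=-\bw_i^{(0)}$, $b_{q+i}^{(0)}=-b$ and
$u_{q+i}^{(0)}=-u_i^{(0)}$, and use the schedule of Theorem~\ref{thm:main}. There
is a constant $c>0$ such that for all large $q$, all $n\ge n_0(q)$ and all $T$,
with probability at least $c$ we have $L_{\cd_A}(g^{(t)})\ge\frac12$ for every
$0\le t\le T$.
\end{proposition}

For $\delta=c/2$, $T=q$ and $n\ge\max\{n_0(q),q^3\}$, the bound stated in
\cite{DM} is $O(q^{-1/2})$. So it cannot hold with these signs.

\begin{proof}
We show that with constant probability all output weights become negative and
stay negative. Let $\chi(s)=\sigma(s)-\sigma(-s)$, which clips $s$ to $[-6,6]$,
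and let $a_i=\frac knu_i^{(0)}$, which is uniform on $[-1,1]$. Then
\[
g^{(0)}(\x)=\frac nk\sum_{i=1}^qa_i\,\chi\big(\inner{\bw_i^{(0)},\x}+b\big).
\]
Let $\xi_1,\dots,\xi_q$ be independent $N(0,\frac23)$ variables, and let
$\mu=\E\chi(\xi_1+b)>0$. By the central limit theorem, there is a constant $c>0$
such that the event $\mu\sum_ia_i\ge11\sqrt q$ has probability at least $2c$ for
all large $q$. Fix such a $q$, and fix $(a_i)$ in this event. As $\chi$ is
$1$-Lipschitz, each $\chi(\xi_i+b)$ has variance at most $\frac23$, and
Chebyshev's inequality gives
\[
\Prob\Big[\sum_ia_i\chi(\xi_i+b)\le\sqrt q\Big]\le\frac1{150}.
\]

Now let $n\to\infty$, taking the vectors $\bw_i^{(0)}$, $i\in[q]$, to be prefixes
of infinite i.i.d.\ sequences. Almost surely
$\frac1n\inner{\bw_i^{(0)},\bw_j^{(0)}}\to\frac23\ind\{i=j\}$. Fix such
sequences. The bits in $A$ contribute at most $7/\sqrt n$ to each
$\inner{\bw_i^{(0)},\x}$, and the other bits are independent of $y$. So by the
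multivariate Lindeberg theorem,
$(y,\inner{\bw_1^{(0)},\x},\dots,\inner{\bw_q^{(0)},\x})$ converges in law to
$(y,\xi_1,\dots,\xi_q)$, with $y$ a uniform sign independent of the $\xi_i$.
Moreover $\frac12\E\sigma(\xi_1\pm b)\ge\frac12(0.32-\frac1{56})>0.15$. Hence for
all large $n$,
\begin{equation}\label{eq:bad}
\Prob_{\x}\big[g^{(0)}(\x)\le1\big]\le0.01
\qquad\text{and}\qquad
\E\big[\ind\{y=-1\}\,h_i^{(0)}\big]\ge0.15\quad\text{for all }i\in[2q].
\end{equation}
By Fatou's lemma, \eqref{eq:bad} holds with probability at least $c$ over the
initialization once $n\ge n_0(q)$.

Assume \eqref{eq:bad}. Then
$L_{\cd_A}(g^{(0)})\ge2\,\Prob[y=-1,\ g^{(0)}>1]\ge0.98$. Where $g^{(0)}>1$ we
have $e^{(0)}=-\ind\{y=-1\}$, and everywhere $e^{(0)}\le1-\ind\{y=-1\}$. So for
all $i\in[2q]$,
\[
u_i^{(1)}=\E\big[e^{(0)}h_i^{(0)}\big]\le-0.15+6\cdot0.01=-0.09 .
\]
The proof of Lemma~\ref{lem:drift} does not use $g^{(0)}\equiv0$. So the later
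steps move $u_i$ by at most $24k^2/\sqrt q$ in total, which is less than $0.09$
for large $q$. Thus for $1\le t\le T$ all output weights are negative. It follows
that $g^{(t)}\le0$ everywhere, and $L_{\cd_A}(g^{(t)})\ge\Prob[y=1]=\frac12$.
\end{proof}

\end{document}
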